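\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Low complexity convergence rate bounds for push-sum algorithms\\ on non-transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The almost sure convergence rate of push-sum with i.i.d.\ message passing on $N$ nodes is bounded through the spectral radius of an $N^2\times N^2$ second moment matrix. Gerencs\'er and Kornyik obtain such a bound in $O(N^3)$ operations for homogeneous protocols on symmetric, transitive networks. We remove symmetry and transitivity. On any strongly connected directed network the spectral radius is computed in $O(N^3\log^2N)$ arithmetic operations per bit of precision, provided that the mixed moments of the messages are described by one ratio across senders and one ratio for each sender, with $O(N)$ exceptions.

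If the mean dynamics is reversible and every node keeps a fixed share of its mass, a randomized algorithm gives a bound, valid with high probability, in time nearly linear in the number of links. Here the stationary flows on the links must be at least inverse polynomial, and the second moments must admit Gaussian sampling in linear time. For any fixed $\eps>0$ this bound captures a $1-\eps$ fraction of the second moment gap, under a condition on the mean square prefactor that we verify for several standard protocols.

Finally, the spectral radius is shown to be convex in the transmission intensity for every i.i.d.\ protocol on a strongly connected network.
\end{abstract}

\section{Introduction}

Averaging the values held by the nodes of a network through local messages is a basic step in distributed estimation and optimization. When links are one-way or nodes act asynchronously, it is hard to keep the updates doubly stochastic. The \emph{push-sum} algorithm \cite{KDG}, also studied as \emph{weighted gossip} \cite{BBTTV}, finds the exact average nevertheless, by forwarding a weight along with each value. To compare or tune protocols, one needs a guarantee on the speed of convergence that can be evaluated on the network at hand. This paper is about the cost of that evaluation.

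{\bf Related work.} The exact almost sure (a.s.) rate is a gap between Lyapunov exponents \cite{GG}, and such exponents are not computable in general \cite{TB}. Extending \cite{ICH}, Gerencs\'er \cite{G22} bounded the rate for i.i.d.\ updates by $\eta_2/2$, where $e^{\eta_2}$ is the spectral radius of an $N^2\times N^2$ matrix. A dense eigenvalue computation of this size takes $O(N^6)$ operations.

Gerencs\'er and Kornyik brought the cost down to $O(N^3)$, first for synchronous gossip \cite{GK24} and then for protocols with a homogeneous correlation structure \cite[Theorem 1]{GK25}. The latter theorem is our starting point. It needs a symmetric and transitive network, identical parameters at all nodes, and equal link weights unless each sender has only one recipient at a time. More recently the same authors extended the bound of \cite{G22} to Markovian dynamics and expressed it through the leading eigenvalues of sparse matrices \cite{GK26}. This needs no symmetry, but the dimension is again at least $N^2$.

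Two lines of work in linear algebra are close to our methods. Low rank corrections of Lyapunov equations are commonly treated by the Woodbury formula \cite{Damm}. Here the rank has order $N$, so a direct application costs $O(N^4)$. For the meeting times of two random walkers that move one at a time, McAvoy \cite{McA} reduced this to $O(N^3\log^2N)$ by using a Cauchy structure in the eigenbasis. Our first algorithm follows the same plan, but it works without an eigenbasis, which a directed network need not have, and it allows simultaneous transmissions. Our second algorithm combines Laplacian solvers with random sketches, an idea of Spielman and Srivastava \cite{SS}.

{\bf Contributions.} We improve \cite[Theorem 1]{GK25} both in scope and in cost.

Theorem \ref{thm:cubic} applies to every strongly connected directed network, with arbitrary link weights and node-dependent parameters. Of the homogeneous structure it keeps only the proportionality of mixed moments in Assumption \ref{ass:corr}. With $O(N)$ exceptions to this, it computes $e^{\eta_2}$ in $O(N^3\log^2N)$ operations per bit.

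Theorem \ref{thm:linear} reduces the cost to nearly linear when the mean dynamics is reversible, the nodes retain a share of their mass, and the second moments can be sampled quickly. Its output is a valid bound with high probability. Under a prefactor condition it loses at most an $\eps$ fraction of the gap $1-e^{\eta_2}$. The condition holds for single-sender protocols, under independent node failures, for synchronous gossip on networks without leaves, and in the setting of \cite{GK25}.

Theorem \ref{thm:convex} extends the convexity result \cite[Theorem 2]{GK25} to all i.i.d.\ protocols on strongly connected networks.

Costs are counted in exact arithmetic, with a Gaussian sample costing one operation. We make no claim on floating point stability and report no experiments. None of our bounds goes below $\eta_2/2$.

{\bf Layout.} Section \ref{sec:model} sets up the model. Section \ref{sec:bounds} contains the two rate theorems, and Section \ref{sec:opt} the convexity theorem. Section \ref{sec:compare} returns to the homogeneous case. Technical proofs are collected in the Appendices.

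\section{Model description}\label{sec:model}

Let $N\ge2$, $x(0)\in\R^N$ and $w(0)=\one$. Push-sum runs the recursions
\[
x(t)=A(t)x(t-1),\qquad w(t)=A(t)w(t-1),
\]
and node $i$ estimates $\bar x=\one^\top x(0)/N$ by $x_i(t)/w_i(t)$. The following is assumed throughout.

\begin{assumption}\label{ass:basic}
The matrices $A(t)$ are i.i.d., column-stochastic and a.s.\ have no zero row. The matrix $\E A(1)$ is irreducible.
\end{assumption}

We drop the time index for a single step. Let $c_{ji}$ be the fraction that $i$ sends to $j\ne i$, let $c_{ii}=0$, and let $\bar c_{ji}=\E c_{ji}$. If $\bar c_{ji}>0$, we call $(i,j)$ a \emph{link} and $j$ a neighbor of $i$. Write
\[
A=I-B,\qquad B=\sum_{i,j}c_{ji}(e_i-e_j)e_i^\top,\qquad L=\E B .
\]
The range of $B$ lies in $V=\one^\perp$. By irreducibility, the eigenvalues $\nu_2,\dots,\nu_N$ of $L$ on $V$ have positive real parts.

Let $J=\one\one^\top/N$. We identify the matrices satisfying $X=(I-J)X(I-J)$ with operators on $V$, so that $I_V=I-J$. The relations $\succ$ and $\succeq$ refer to quadratic forms on $V$. On these operators define
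\[
\Phi(X)=\E[AXA^\top]=X-\cL(X)+\cN(X),\qquad \cL(X)=LX+XL^\top,\qquad \cN(X)=\E[BXB^\top].
\]
With $\rho$ denoting the spectral radius, put
\[
\xi_*=\rho(\Phi)=\rho\big(\E(A^{\otimes2})(I-J)^{\otimes2}\big)=e^{\eta_2},\qquad g=1-\xi_* .
\]
For $H(t)=A(t)\cdots A(1)$ we have $\E\|H(t)(I-J)\|_F^2=\Tr\Phi^t(I_V)$. Since $H(t)$ is bounded, $\xi_*\le1$.

The first theorem uses the following correlation structure.

\begin{assumption}\label{ass:corr}
There are numbers $\kappa,\beta_1,\dots,\beta_N$ such that
\begin{equation}\label{eq:corr}
\E[c_{ji}c_{lk}]=\begin{cases}\kappa\,\bar c_{ji}\bar c_{lk}& i\ne k,\\ \beta_i\,\bar c_{ji}\bar c_{li}& i=k,\ j\ne l,\end{cases}
\end{equation}
except on a given list of $n_0$ quadruples $(j,i,l,k)$. The means $\bar c_{ji}$, the moments $\E c_{ji}^2$ and the exceptional moments are unrestricted.
\end{assumption}

\begin{example}\label{ex:hom}
The homogeneous model of \cite{GK25} is
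\[
\bar c_{ji}=q\sqrt u\,p_{ji},\qquad \E c_{ji}^2=q^2r^2p_{ji},\qquad \kappa=\alpha/u,\qquad \beta_i=\beta/u,\qquad n_0=0 .
\]
Theorem 1 there assumes that $P=(p_{ji})$ is a symmetric, transitive stochastic matrix with zero diagonal, and that either $\beta=0$ or all $p_{ji}\in\{0,c\}$ for some $c\in(0,1)$. We call this the \emph{transitive setting}.
\end{example}

\begin{example}\label{ex:gen}
On any strongly connected digraph, let one sender be drawn in each step from any distribution ($\kappa=0$), or let the nodes act independently ($\kappa=1$). Each node has its own rule. It may pick one recipient from any distribution, split a random amount in fixed proportions, or split a fixed amount equally over an exchangeable random set of neighbors. In all these cases $n_0=0$.
\end{example}

\begin{example}
Suppose that in- and out-degrees are bounded. If senders beyond a fixed distance are independent, then arbitrary local dependence gives $n_0=O(N)$. The same holds if such senders are never active together, as in pairwise exchanges.
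\end{example}

The second theorem replaces Assumption \ref{ass:corr} by the following.

\begin{assumption}\label{ass:rev}\leavevmode
\begin{enumerate}
\item There is a probability vector $\pi$ with $\bar c_{ji}\pi_i=\bar c_{ij}\pi_j$ for all $i,j$. We denote by $\mu$ the smallest flow $\bar c_{ji}\pi_i$ on a link.
\item For some $\delta\in(0,1)$, a.s.\ $\sum_jc_{ji}\le1-\delta$ for all $i$.
\item A centered Gaussian array $(\tilde c_{ji})$ with $\E[\tilde c_{ji}\tilde c_{lk}]=\E[c_{ji}c_{lk}]$ can be sampled in $O(m)$ operations, where $m$ is at least the number of links.
\end{enumerate}
\end{assumption}

Note that $\pi_i\ge\mu>0$ for all $i$. Item 1 holds on any undirected graph if each node treats its neighbors equally on average, whatever its activity rate. Under Assumption \ref{ass:corr} with $n_0=0$, item 3 holds with $m$ equal to the number of links, see Appendix \ref{app:sample}. Item 3 also holds for any protocol given by a finite list of patterns $c^{(a)}$ with probabilities $p_a$, with $m$ the total size of the list: take $\sum_a\sqrt{p_a}\,\gamma_ac^{(a)}$ with independent standard normal $\gamma_a$.

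\section{Low-complexity rate bounds}\label{sec:bounds}

Under Assumption \ref{ass:corr}, let $\omega_{ji}=\E c_{ji}^2-\beta_i\bar c_{ji}^2$ and $\omega_i=(\omega_{ji})_j$. Let $d_{jilk}$ be the left side minus the right side of \eqref{eq:corr}. Expanding $\cN(X)=\sum\E[c_{ji}c_{lk}]X_{ik}(e_i-e_j)(e_k-e_l)^\top$ gives
\begin{equation}\label{eq:split}
\begin{aligned}
\cN(X)-\kappa LXL^\top={}&\sum_iX_{ii}\Big((\beta_i-\kappa)Le_i(Le_i)^\top-e_i\omega_i^\top-\omega_ie_i^\top+\sum_j\omega_{ji}(e_ie_i^\top+e_je_j^\top)\Big)\\
&+\sum_{\text{exceptions}}d_{jilk}X_{ik}(e_i-e_j)(e_k-e_l)^\top .
\end{aligned}
\end{equation}
The right side combines $n=4N+n_0$ fixed matrices of rank at most one, with coefficients that are linear in at most $n$ entries of $X$. Multiplication by $I-J$ on both sides does not change the left side, so all vectors may be projected to $V$. After padding with zeros, we can thus read off an $n\times n$ matrix $T$ and vectors $y_a,z_a,u_b,v_b\in V$ such that
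\[
\Phi=\Phi_0+\cY\,T\,\cU,\quad \Phi_0(X)=X-\cL(X)+\kappa LXL^\top,\quad \cU(X)=(u_b^\top Xv_b)_{b\le n},\quad \cY(h)=\sum_{a\le n}h_ay_az_a^\top .
\]
The eigenvalues of $\Phi_0$ are $\Delta_{ij}=1-\nu_i-\nu_j+\kappa\nu_i\nu_j$ for $i,j>1$. Let $R(\xi)=\cU(\xi-\Phi_0)^{-1}\cY$, an $n\times n$ matrix.

\begin{theorem}\label{thm:cubic}
Let Assumptions \ref{ass:basic} and \ref{ass:corr} hold. Then a.s.
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\max_i\log\Big|\frac{x_i(t)}{w_i(t)}-\bar x\Big|\le\frac12\log\xi_*,
\end{equation}
and $\xi_*$ is the largest real root of the polynomial
\[
f(\xi)=\det\big(I-TR(\xi)\big)\prod_{i,j>1}(\xi-\Delta_{ij}).
\]
Given the moments and $\eps\in(0,1/2)$, a deterministic algorithm finds a number in $[\xi_*,\xi_*+\eps]$ using
\[
O\big((n^3+n^2N\log^2N)\log(1/\eps)\big)
\]
operations. For $n_0=O(N)$ this is $O(N^3\log^2N\log(1/\eps))$.
\end{theorem}

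The second theorem gives relative accuracy in the gap $g$, which is the relevant notion on slowly mixing networks. Under Assumption \ref{ass:rev} we have $g>0$ by Lemma \ref{lem:rev} below. We measure the prefactor of the mean square decay by the finite quantity
\[
\Gamma(\eps)=\sum_{t\ge0}\xi^{-t-1}\,\E\|H(t)(I-J)\|_F^2=\Tr(\xi-\Phi)^{-1}(I_V)\qquad\text{at }\xi=\xi_*+\eps g/4 .
\]

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{ass:basic} and \ref{ass:rev} hold. Given $\eps,p\in(0,1/2)$ and $\Gamma\ge N$, a randomized algorithm of expected cost
\[
O\Big(\frac{m}{(\eps\delta)^3}\,\log^{O(1)}\frac{\Gamma}{\mu\eps\delta p}\Big)
\]
returns a number $\hat g$ for which the following hold with probability at least $1-p$.
\begin{enumerate}
\item[(a)] We have $0\le\hat g\le g$, so the a.s.\ rate in \eqref{eq:rate} is at most $\frac12\log(1-\hat g)$.
\item[(b)] If $\Gamma\ge\Gamma(\eps)$, then $\hat g\ge(1-\eps)g$.
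\end{enumerate}
\end{theorem}

The validity of the bound does not depend on the choice of $\Gamma$, and the cost depends on it only through its logarithm. A polynomial $\Gamma$ is enough for (b) in the following cases, as proved in Appendix \ref{app:prefactor}.

\begin{prop}\label{prop:prefactor}
Let Assumptions \ref{ass:basic} and \ref{ass:rev} hold and let $\sigma\in(0,1]$. Each of the following conditions implies $\Gamma(\eps)\le(N/(\mu\sigma\eps\delta))^{C}$ with an absolute constant $C$.
\begin{enumerate}
\item[(i)] $\E\big(\sum_{i,j}a_{ji}c_{ji}\big)^2\ge\sigma\sum_i\big(\sum_ja_{ji}\bar c_{ji}\big)^2$ for all real arrays $(a_{ji})$.
\item[(ii)] The columns of $A$ are independent, every node has at least two neighbors, and $\operatorname{Var}(\theta^\top Ae_i)\ge\sigma(\theta_j-\theta_l)^2$ for all $\theta\in\R^N$, all $i$ and all neighbors $j,l$ of $i$.
\item[(iii)] The protocol belongs to the transitive setting.
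\end{enumerate}
\end{prop}

By Jensen's inequality, (i) holds with $\sigma=1$ whenever at most one node sends in each step. It also holds for any protocol in which each node is silenced with probability at least $\sigma$, independently of everything else; this follows by taking the variance over the silencing alone. In synchronous gossip, each node sends a fixed fraction to one independently chosen neighbor. The variance in (ii) is then at least $\bar c_{ji}\bar c_{li}(\theta_j-\theta_l)^2$, so we may take $\sigma=\mu^2$.

In all these cases, for fixed $\eps,\delta$ and $\mu,\sigma,p\ge N^{-O(1)}$, the gap is found within a factor $1-\eps$ in $m\log^{O(1)}N$ operations. With bounded degrees and $m=O(N)$ this is $N\log^{O(1)}N$, compared with $O(N^3)$ in \cite{GK25}.

\medskip
We turn to the proofs. The first lemma is \cite[Theorem 1]{G22} with its primitivity assumption weakened to irreducibility and its logarithmic moment assumption removed. It is proved in Appendix \ref{app:bound}.

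\begin{lemma}\label{lem:as}
Assumption \ref{ass:basic} implies \eqref{eq:rate}.
\end{lemma}

A map of the form $\Psi(X)=\int FXF^\top\,d\lambda(F)$, with $\lambda$ a positive measure, is called \emph{completely positive}. The next facts are classical, see \cite{Sch}.

\begin{lemma}\label{lem:cp}
Let $\Psi$ be completely positive. Then $\rho(\Psi)^k\le\Tr\Psi^k(I_V)$ and $\rho(\Psi)=\lim_k(\Tr\Psi^k(I_V))^{1/k}$. Moreover, $\rho(\Psi)<\xi$ if and only if $\xi X-\Psi(X)\succ0$ for some $X\succ0$. In that case $X=(\xi-\Psi)^{-1}(I_V)$ is such a matrix.
\end{lemma}

\begin{proof}
We have $\|\int F\otimes F\,d\lambda\|\le\int\|F\|_F^2\,d\lambda=\Tr\Psi(I_V)$. Applied to $\Psi^k$, this and Gelfand's formula give the first two claims. If $\rho(\Psi)<\xi$, take $X=\sum_k\xi^{-k-1}\Psi^k(I_V)$. Conversely, the stated condition gives $\Psi(X)\preceq\xi'X$ for some $0\le\xi'<\xi$. Hence $\Psi^k(X)\preceq\xi'^kX$ and $\rho(\Psi)\le\xi'$.
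\end{proof}

Call $\xi\in(0,1)$ \emph{regular} if $\kappa(1-\xi)\ne1$ and $\xi\ne\Delta_{ij}$ for all $i,j$. The main step towards Theorem \ref{thm:cubic} is that each entry of $R(\xi)$ can be computed in nearly linear time. The proof is in Appendix \ref{app:phi}.

\begin{prop}\label{prop:fast}
After $O(N^3)$ operations of preprocessing, regularity can be tested in $O(N\log^2N)$ operations. For regular $\xi$, the map $(\xi-\Phi_0)^{-1}$ can be applied in $O(N^3)$ operations, and $R(\xi)$ can be computed in $O(n^2N\log^2N)$ operations.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Lemma \ref{lem:as} gives \eqref{eq:rate}. By Sylvester's determinant identity, $f(\xi)=\det(\xi-\Phi)$. The restriction of $\Phi$ to symmetric matrices has spectral radius $\xi_*$ by Lemma \ref{lem:cp}, and it preserves the positive semidefinite cone. By the Perron--Frobenius theorem for cones, $\xi_*$ is an eigenvalue. It is therefore the largest real root of $f$.

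Let $\xi$ be regular. If $I-TR(\xi)$ is singular, then $\xi\le\xi_*$. Otherwise the unique solution of $(\xi-\Phi)X=I_V$ is
\[
X=(\xi-\Phi_0)^{-1}\big(I_V+\cY(h)\big),\qquad h=(I-TR(\xi))^{-1}\,T\,\cU(\xi-\Phi_0)^{-1}(I_V).
\]
It is symmetric by uniqueness, and Lemma \ref{lem:cp} shows that $\xi>\xi_*$ exactly when $X\succ0$. Cholesky elimination tests this in $O(N^3)$ operations. By Proposition \ref{prop:fast} we can thus decide whether $\xi>\xi_*$ in $O(n^3+n^2N\log^2N)$ operations.

Start from the interval $[0,1]$. At most $(N-1)^2+1<N^2$ points are not regular. Scanning $N^2$ points in the middle third of the current interval therefore finds a regular one, in $O(N^3\log^2N)$ operations. The test at this point removes at least a third of the interval. After $O(\log(1/\eps))$ rounds we return the right endpoint.
\end{proof}

For Theorem \ref{thm:linear}, a power iteration with $\Phi$ is too slow, as it needs about $1/g$ steps on matrices with $N^2$ entries. We iterate a different map, for which few steps suffice, and we represent each iterate by a few random vectors. Let $s_\infty=2\min_{j>1}\operatorname{Re}\nu_j$. For $s<s_\infty$ define the completely positive map
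\[
K_s=(\cL-s)^{-1}\cN,\qquad\text{where}\quad(\cL-s)^{-1}(W)=\int_0^\infty e^{st}e^{-tL}We^{-tL^\top}dt .
\]
For $q\in(0,1]$ let $\Phi_q=\mathrm{Id}-q\cL+q^2\cN$, so that $\Phi_1=\Phi$. Part (a) below is the usual splitting criterion \cite{Sch,Damm}, and part (b) is Kingman's convexity argument \cite{King}.

\begin{lemma}\label{lem:K}
(a) $\rho(\Phi_q)<1-qs$ if and only if $s<s_\infty$ and $q\rho(K_s)<1$.

(b) The functions $s\mapsto\log\Tr K_s^k(I_V)$ and $s\mapsto\log\rho(K_s)$ are convex on $(-\infty,s_\infty)$.
\end{lemma}

\begin{proof}
(a) Note that $1-qs-\Phi_q=q(\cL-s-q\cN)$. If $\rho(\Phi_q)<1-qs$, Lemma \ref{lem:cp} gives $X\succ0$ with
\begin{equation}\label{eq:lyap}
(\cL-s)X=q\cN(X)+I_V .
\end{equation}
Evaluating at the left eigenvectors of $L$ on $V$ shows $s<s_\infty$. Then $X-qK_s(X)=(\cL-s)^{-1}(I_V)\succ0$, so $q\rho(K_s)<1$. Conversely, $X=\sum_k(qK_s)^k(\cL-s)^{-1}(I_V)\succ0$ solves \eqref{eq:lyap}, and Lemma \ref{lem:cp} applies.

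(b) Since $\cN(X)\succeq LXL^\top\succ0$ for $X\succ0$, the logarithms are finite. The trace is an integral of $e^{s(t_1+\dots+t_k)}$ against a non-negative function of $(t_1,\dots,t_k)$, so it is log-convex by H\"older's inequality. Divide its logarithm by $k$ and let $k\to\infty$.
\end{proof}

For the rest of this section let Assumption \ref{ass:rev} hold and put $\Pi=\operatorname{diag}(\pi)$. We use the \emph{symmetric coordinates} $x\mapsto\Pi^{-1/2}x$. They replace $B$ by $\Pi^{-1/2}B\Pi^{1/2}$, $X$ by $\Pi^{-1/2}X\Pi^{-1/2}$ and $V$ by $(\sqrt\pi)^\perp$, and they preserve all spectral radii. We write $I$ for the identity of the new $V$. Now $L$ is symmetric. Its smallest eigenvalue on $V$ is denoted by $\nu$, and its largest is at most $2$. The next two statements are proved in Appendices \ref{app:bound} and \ref{app:sample}.

\begin{lemma}\label{lem:rev}
We have $\cN(I)\preceq2(1-\delta)L$, $\ 2\delta\nu\le g\le2\nu$, and $\nu\ge\mu/N$.
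\end{lemma}

\begin{prop}\label{prop:sample}
Let $\zeta,p'\in(0,1/2)$, and let $\tilde O$ hide powers of $\log(N/(\mu\eps\zeta p'))$. Each of the following constructions succeeds with probability at least $1-p'$. All costs are in expectation.
\begin{enumerate}
\item[(a)] A number $\hat\nu\in[(1-\eps/8)\nu,\nu]$ can be found at cost $\tilde O(m/\eps)$.
\item[(b)] For $0\le s\le2(1-\eps/8)\nu$ one can set up, at cost $\tilde O(m)$, a completely positive map $\tilde K$ with
\[
K_s(X)\preceq\tilde K(X)\preceq K_s(X)+2\zeta\Tr(X)I\qquad\text{for all }X\succeq0 .
\]
Given $y_1,\dots,y_M\in V$, a centered Gaussian vector with covariance $\tilde K(\frac1M\sum_ay_ay_a^\top)$ can then be sampled at cost $\tilde O(m(M+1/\eps))$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We construct a test that rejects $s\ge g$ and accepts $s\le(1-\eps/2)g$, and use it in $i_0=\lceil\log_2(2/(\eps\delta))\rceil$ rounds of bisection. Set
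\[
p'=\frac p{2i_0+1},\quad \vartheta=\frac{\eps\delta}4,\quad \Gamma'=\frac\Gamma\mu,\quad \zeta=\frac{\vartheta^2}{16\Gamma'},\quad M=\Big\lceil\frac{16}\vartheta\Big\rceil,\quad k=\Big\lceil\frac8\vartheta\log\frac{4\Gamma'}{\vartheta p'^2}\Big\rceil .
\]

\emph{The test.} Given $0\le s\le2(1-\eps/8)\nu$, take $\tilde K$ from Proposition \ref{prop:sample} and condition on the success of its construction. Let $\hat X_0=\frac1M\sum_ay_ay_a^\top$ for $M$ independent standard Gaussian vectors in $V$. Form $\hat X_{j+1}$ in the same way from $M$ independent centered Gaussian vectors with covariance $\tilde K(\hat X_j)$. Accept $s$ if
\[
\Tr\hat X_k<p'(1-\vartheta/8)^{k+1}.
\]

Put $Z_j=\Tr\tilde K^{k-j}(\hat X_j)$ for $0\le j\le k$, and $Z_{-1}=\Tr\tilde K^k(I)$. Given the past, $Z_j$ is the average of a positive semidefinite quadratic form over $M$ i.i.d.\ centered Gaussian vectors, and its mean is $Z_{j-1}$. After diagonalization, $Z_j/Z_{j-1}$ is thus a convex combination of $\chi^2_M/M$ variables. By Jensen's inequality, its reciprocal has conditional mean at most $M/(M-2)\le(1-\vartheta/8)^{-1}$. Hence
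\begin{equation}\label{eq:mart}
\E Z_k=Z_{-1},\qquad \E[1/Z_k]\le(1-\vartheta/8)^{-k-1}/Z_{-1}.
\end{equation}
Note that the dimension does not enter these estimates.

\emph{Large $s$ is rejected.} If $s\ge g$, Lemma \ref{lem:K}(a) gives $\rho(K_s)\ge1$. So $Z_{-1}\ge\Tr K_s^k(I)\ge1$. By \eqref{eq:mart} and Markov's inequality, the test accepts with probability at most $p'$.

\emph{Small $s$ is accepted.} Let $\Gamma\ge\Gamma(\eps)$ and $s\le(1-\eps/2)g$. We bound the powers of $K_s$ by interpolating between $0$ and $s_1=(1-\eps/4)g$. Lemma \ref{lem:rev} and $\cL(I)=2L$ give $K_0(I)\preceq(1-\delta)I$. Therefore $\Tr K_0^j(I)\le\Gamma'(1-\delta)^j$ for all $j$.

In the original coordinates, $X=(1-s_1-\Phi)^{-1}(I_V)$ has trace $\Gamma(\eps)$, and $X\succeq I_V\succeq\Pi-\pi\pi^\top$. In symmetric coordinates this gives $X\succeq I$ and $\Tr X\le\Gamma'$. Also $(\cL-s_1)X\succeq\cN(X)$, so $K_{s_1}(X)\preceq X$. Therefore $\Tr K_{s_1}^j(I)\le\Gamma'$. Since $1-s/s_1\ge\eps/4$, Lemma \ref{lem:K}(b) yields
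\[
\Tr K_s^j(I)\le\Gamma'(1-\delta)^{\eps j/4}\le\Gamma'(1-\vartheta)^j .
\]
It follows that $Y=\sum_{j\ge0}(1-\vartheta/2)^{-j}K_s^j(I)$ satisfies $Y\succeq I$, $\Tr Y\le2\Gamma'/\vartheta$ and $K_s(Y)\preceq(1-\vartheta/2)Y$. By the choice of $\zeta$ we get $\tilde K(Y)\preceq(1-\vartheta/4)Y$. Using $1-\vartheta/4\le(1-\vartheta/8)^2$ and the choice of $k$,
\[
Z_{-1}\le\frac{2\Gamma'}\vartheta(1-\vartheta/4)^k\le p'^2(1-\vartheta/8)^{k+1}.
\]
By \eqref{eq:mart} and Markov's inequality, the test rejects with probability at most $p'$.

\emph{Bisection.} Start from $[0,2(1-\eps/8)\hat\nu]$, whose right endpoint is at least $(1-\eps/4)g$. An accepted midpoint becomes the new left endpoint, and a rejected one the new right endpoint. After $i_0$ rounds the length is at most $\eps\delta\hat\nu\le\eps g/2$. We return the left endpoint as $\hat g$.

With probability at least $1-(2i_0+1)p'=1-p$, no construction or test fails. Then $\hat g\le g$, and Lemma \ref{lem:as} gives (a). If $\Gamma\ge\Gamma(\eps)$, the right endpoint stays at least $(1-\eps/2)g$, which gives (b). Each test draws $(k+1)M$ vectors at cost $\tilde O(mM)$ each, so the total cost is $\tilde O(m\vartheta^{-3})$.
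\end{proof}

\section{Optimizing transmission intensity}\label{sec:opt}

Scaling all messages by $q\in[0,1]$ gives the protocol $I-qB$, whose second moment map is $\Phi_q$. Write $\xi_*(q)=\rho(\Phi_q)$. In \cite{GK25} convexity in $q$ is derived from the explicit scalar equation of the transitive setting. Lemma \ref{lem:K} gives it with no condition on symmetry or correlations.

\begin{theorem}\label{thm:convex}
Under Assumption \ref{ass:basic}, the function $q\mapsto\xi_*(q)$ is convex on $[0,1]$.
\end{theorem}

\begin{proof}
Let $h(q)=(1-\xi_*(q))/q$. By Lemma \ref{lem:K}(a),
\[
\{(\tau,s):\tau\le0,\ s<h(e^\tau)\}=\{(\tau,s):\tau\le0,\ s<s_\infty,\ \tau+\log\rho(K_s)<0\}.
\]
This set is convex by Lemma \ref{lem:K}(b), and it is closed under decreasing $\tau$. So $\tau\mapsto h(e^\tau)$ is concave and non-increasing. For each $q_0\in(0,1)$ there are therefore $a\in\R$ and $b\ge0$ with $h(q)\le a-b\log q$, that is,
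\[
\xi_*(q)\ge1-aq+bq\log q\qquad(0<q\le1),
\]
with equality at $q_0$. Thus $\xi_*$ is a supremum of convex functions on $(0,1)$. Continuity of the spectral radius extends convexity to the endpoints.
\end{proof}

Assumptions \ref{ass:basic} and \ref{ass:corr} are preserved by scaling with $q>0$. For the protocols of Theorem \ref{thm:cubic}, minimizing the bound over $q$ is hence a one-dimensional convex problem, and that theorem evaluates its objective.

\section{Comparison with the homogeneous bound}\label{sec:compare}

Consider the transitive setting of Example \ref{ex:hom}. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $P$, and read $\beta c$ as $0$ if $\beta=0$. The bound of \cite[Theorem 1]{GK25} is $\frac12\log\xi_1$, where $\xi_1$ is the largest root of
\begin{equation}\label{eq:scalar}
\Big(1-\frac{q^2}N\sum_{j>1}\frac{b_j}{\xi-\Delta_j}\Big)\prod_{i>1}(\xi-\Delta_i).
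\end{equation}
Here $\Delta_j=\Delta_{jj}=1-2q\sqrt u(1-\lambda_j)+\alpha q^2(1-\lambda_j)^2$ and $b_j=(1-\lambda_j)\big((\beta-\alpha)(1-\lambda_j)-\beta c+2r^2\big)$. We recover this formula with one coefficient changed.

\begin{corollary}\label{cor:hom}
In the transitive setting, $\xi_*$ is the largest root of \eqref{eq:scalar} with $b_j$ replaced by $b_j^*=b_j-\beta c(1-\lambda_j)$. Hence $\xi_*=\xi_1$ if $\beta=0$, and $\xi_*<\xi_1$ if $\beta>0$. Moreover, $\Tr(\xi-\Phi)^{-1}(I_V)\le4N/(\xi-\xi_*)^2$ for $\xi_*<\xi\le1$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality for two messages of one sender gives $\beta c\le r^2$. For the total amounts sent by two nodes it gives $\alpha\le\beta+r^2-\beta c$. So $b_j^*\ge(1-\lambda_j^2)(r^2-\beta c)\ge0$.

Let $X$ be a polynomial in $P$ with $X\one=0$, and let $m_j$ be its eigenvalue corresponding to $\lambda_j$. By transitivity $X_{ii}=\Tr X/N$. Since $\omega_{ji}=q^2(r^2-\beta c)p_{ji}$, the right side of \eqref{eq:split} equals
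\[
\frac{q^2\Tr X}N\Big((\beta-\alpha)(I-P)^2+2(r^2-\beta c)(I-P)\Big).
\]
Thus $\Phi$ preserves these polynomials, and $(\xi-\Phi)X=I_V$ reads $(\xi-\Delta_j)m_j=1+q^2b_j^*\Tr X/N$ for $j>1$. Put $F(\xi)=\frac{q^2}N\sum_{j>1}b_j^*/(\xi-\Delta_j)$. The system has a positive solution exactly when $\xi>\max_j\Delta_j$ and $F(\xi)<1$, and then
\[
\Tr X=\frac1{1-F(\xi)}\sum_{j>1}\frac1{\xi-\Delta_j}.
\]
By Lemma \ref{lem:cp}, these two conditions characterize $\xi>\xi_*$. So either $\xi_*>\max_j\Delta_j$ and $F(\xi_*)=1$, or $\xi_*=\max_j\Delta_j$ and $F$ stays bounded as $\xi\downarrow\xi_*$. In both cases $\xi_*$ is a root, and there is no larger one. If $\beta>0$, then $b_j>b_j^*\ge0$ for all $j>1$. Hence $\xi_1>\max_j\Delta_j$ and $F(\xi_1)<1$, which means $\xi_1>\xi_*$.

Finally, let $\xi_*<\xi'<\xi\le1$. From $\xi-\xi_*\le\xi-\Delta_j\le4$ we get $F(\xi)\le(1-(\xi-\xi')/4)F(\xi')$. Letting $\xi'\downarrow\xi_*$ gives $1-F(\xi)\ge(\xi-\xi_*)/4$, and the trace bound follows.
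\end{proof}

As a check, take the deterministic protocol $A=J$ with $N\ge3$. It has $u=\alpha=\beta=1$, $r^2=c=1/(N-1)$ and $q=1-1/N$. It reaches consensus in one step, and indeed $\xi_*=0$, whereas $\xi_1=(N-1)/N^2$. The difference appears to come from a missing factor $2$ in front of $\beta c$ in \cite{GK25}. The bound stated there remains valid.

\appendix
\section*{Appendix}

\section{Technical bounding details}\label{app:bound}

\begin{proof}[Proof of Lemma \ref{lem:as}]
The weights stay positive, and each ratio at time $t$ is a convex combination of the ratios at time $t-1$. So $e(t)=\max_i|x_i(t)/w_i(t)-\bar x|$ is non-increasing, which settles the case $\xi_*=1$. Let $\xi_*<\xi<1$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $\|H(t)(I-J)\|_F^2\le\xi^t$ for all large $t$.

Call a pattern of positive entries attainable if some $H(t)$ has it with positive probability. Attainable patterns are closed under multiplication and have no zero row or column. Some row of $H(t)$ has sum at least $1$, and its entries are at least $1/N-\|H(t)(I-J)\|_F$. Hence some attainable pattern has a positive row. By irreducibility of $\E A$, left multiplication then gives, for every $k$, an attainable $G_k$ whose $k$th row is positive. If $G$ is attainable and its $(j,k)$ entry is positive, then $GG_k$ keeps the positive rows of $G$ and also has row $j$ positive. Repeating this, we find $t_0$ and $c_0>0$ such that all entries of $H(t_0)$ are at least $c_0$ with positive probability.

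Split time into blocks of length $t_0$. By the Borel--Cantelli lemma, a.s.\ for all large $t$ a block with such a product ends at some $t'\in[t-\sqrt t,t]$. Then $\min_iw_i(t')\ge c_0N$. As in \cite{ICH}, we estimate the error at these times. Since $x(t')-\bar xw(t')=H(t')(I-J)x(0)$,
\[
e(t)\le e(t')\le\xi^{t'/2}\|x(0)\|/(c_0N).
\]
Let $t\to\infty$, and then let $\xi\downarrow\xi_*$ along a sequence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rev}]
We use the $\pi$-variance as a comparison function, as in \cite{TN}. The forms $I$ and $L$ of the symmetric coordinates correspond to $\Pi-\pi\pi^\top$ and $L\Pi$ in the original ones. There, the Cauchy--Schwarz inequality and reversibility give
\[
\theta^\top\E[B\Pi B^\top]\theta=\sum_i\pi_i\E\Big(\sum_jc_{ji}(\theta_i-\theta_j)\Big)^2\le(1-\delta)\sum_{i,j}\pi_i\bar c_{ji}(\theta_i-\theta_j)^2=2(1-\delta)\,\theta^\top L\Pi\theta .
\]
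Subtracting $\pi\pi^\top$ from $\Pi$ only decreases the left side, so the first claim follows. It gives $\Phi(I)\preceq I-2\delta L$, and hence $g\ge2\delta\nu$. By Jensen's inequality $\xi_*\ge(1-\nu)^2$, so $g\le2\nu$. Finally, along a path from a minimum of $\theta$ to a maximum,
\[
\theta^\top(\Pi-\pi\pi^\top)\theta\le(\max\theta-\min\theta)^2\le(N/\mu)\,\theta^\top L\Pi\theta .\qedhere
\]
\end{proof}

\section{Discussion of $\Phi_0$}\label{app:phi}

We use two published tools. First, for polynomials of degree at most $d$, products, division with remainder and power series division cost $O(d\log d)$ operations, and greatest common divisors cost $O(d\log^2d)$ \cite{vzGG}. Second, a $d\times d$ matrix can be brought to block diagonal form with companion blocks, together with the similarity transformation, deterministically in $O(d^3)$ operations \cite{Sto}.

\begin{proof}[Proof of Proposition \ref{prop:fast}]
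Work in an orthonormal basis of $V$, and put $d=N-1$ and $s=1-\xi$.

\emph{Regularity.} Compute the characteristic polynomial $\sum_ka_kx^k$ of $L$ on $V$ once. The polynomial
\[
\sum_ka_k(s-x)^k(1-\kappa x)^{d-k}=\prod_{j>1}(s-x-\nu_j+\kappa\nu_jx)
\]
is obtained by divide and conquer in $O(d\log^2d)$ operations. Its value at $\nu_i$ is $\prod_j(\Delta_{ij}-\xi)$. So $\xi$ avoids all $\Delta_{ij}$ exactly when the two polynomials are coprime.

\emph{Reduction to a Stein equation.} With $L'=L-\frac s2I$ we have
\[
(\xi-\Phi_0)X=\begin{cases}\kappa^{-1}\big((1-\kappa s)X-(I-\kappa L)X(I-\kappa L)^\top\big)&\kappa\ne0,\\[2pt]
\frac12\big((I+L')X(I+L')^\top-(I-L')X(I-L')^\top\big)&\kappa=0 .\end{cases}
\]
Here $1-\kappa s\ne0$ by regularity, and $I+L'$ is invertible because $s<1$. Up to a scalar and a congruence, $\xi-\Phi_0$ is thus an invertible map $X\mapsto X-\tau FXF^\top$. After a change of basis, $F$ is block diagonal with companion blocks, so it has $O(d)$ non-zero entries. These changes cost $O(nN^2)$ operations, including the transformation of the $4n$ vectors.

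\emph{Solving one equation.} We use the Cayley--Hamilton method of \cite{Jam}. Let $\chi(x)=\sum_k\chi_kx^k=\prod_j(x-f_j)$ be the characteristic polynomial of $F$. If $X-\tau FXF^\top=W$, then $X-\tau^kF^kX(F^\top)^k=W_k$, where $W_0=0$ and $W_{k+1}=W+\tau FW_kF^\top$. Multiply on the left by $\chi_k(\tau F)^{d-k}$ and sum. Since $\chi(F^\top)=0$,
\[
\Big(\sum_{k=0}^d\chi_k(\tau F)^{d-k}\Big)X=\sum_{k=0}^d\chi_k(\tau F)^{d-k}W_k .
\]
The matrix on the left has eigenvalues $\prod_j(1-\tau f_if_j)\ne0$. By Horner's rule both sums need $O(d)$ multiplications by $F$, each costing $O(d^2)$. So $X$ is found in $O(d^3)$ operations.

\emph{The entries of $R(\xi)$.} Each entry has the form $u^\top Xv$, where $X-\tau FXF^\top=yz^\top$. Let $S$ be the lower shift matrix, let $\vec\chi=(\chi_0,\dots,\chi_{d-1})^\top$, and let $Q=S-\vec\chi e_d^\top$ be the companion matrix of $\chi$. It has the same eigenvalues as $F$, so the previous step solves $G-\tau QGQ^\top=e_1e_1^\top$ in $O(d^3)$ operations. This is done only once for each $\xi$.

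The matrix $P_y=(y,Fy,\dots,F^{d-1}y)$ satisfies $FP_y=P_yQ$ and $P_ye_1=y$. Hence $X=P_yGP_z^\top$, and
\begin{equation}\label{eq:entry}
u^\top Xv=(P_y^\top u)^\top G\,(P_z^\top v).
\end{equation}
The matrix $G$ has displacement rank at most three in the sense of \cite{KKM}:
\[
G-\tau SGS^\top=e_1e_1^\top-\tau\vec\chi\,(e_d^\top GQ^\top)-\tau(SGe_d)\vec\chi^{\,\top}=:\sum_{i=1}^3g_ih_i^\top .
\]
As $S^d=0$, it follows that $G=\sum_{i=1}^3\sum_{t<d}\tau^t(S^tg_i)(S^th_i)^\top$. Each inner sum is a product of a Toeplitz, a diagonal and a Toeplitz matrix. So $G$ can be applied to a vector in $O(d\log d)$ operations.

It remains to find $P_y^\top u=(u^\top F^ty)_{t<d}$; see \cite{SW} for a similar use of companion blocks. These numbers are the first coefficients of $\sum_tu^\top F^ty\,x^{-t-1}$. On a block with characteristic polynomial $\psi$, the matrix $F$ acts as multiplication by $x$ on $\R[x]/(\psi)$. The block of $y$ is a polynomial and the block of $u$ is a linear functional. We have $\sum_tu(x^t)x^{-t-1}=p_u/\psi$, where $p_u$ is the polynomial part of $\psi(x)\sum_{t<\deg\psi}u(x^t)x^{-t-1}$. The block therefore contributes $(p_uy\bmod\psi)/\psi$. Computing these fractions, adding them along a balanced binary tree and expanding the sum to $d$ terms costs $O(d\log^2d)$. By \eqref{eq:entry}, each of the $n^2$ entries of $R(\xi)$ is found at this cost.
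\end{proof}

\section{Tools for sampling}\label{app:sample}

We first verify item 3 of Assumption \ref{ass:rev} when Assumption \ref{ass:corr} holds with $n_0=0$. Order the links by sender. The covariance matrix of $\tilde c_{ji}/\bar c_{ji}$ has off-diagonal entries $\beta_i$ within a sender and $\kappa$ across senders. During Cholesky elimination, the remaining matrix differs from the original one by three constants: one on the block of the current sender, one between this block and the later senders, and one on the whole block of the later senders. Each step updates these constants in $O(1)$ operations, and a zero pivot has a zero column. Below the diagonal, each column of the Cholesky factor is constant on each of two intervals. Running sums therefore apply the factor to a standard Gaussian vector in time linear in the number of links.

We also need the following form of \cite[Theorem 3.1]{KS}. Given the Laplacian $Q$ of a connected weighted graph with $O(m)$ edges, one can compute a Cholesky factorization of a matrix $\hat Q$ that satisfies $\frac12Q\preceq\hat Q\preceq\frac32Q$ with probability at least $1-p''$. The expected time and the expected size of the factorization are $m\log^{O(1)}(N/p'')$ when the graph has $O(N)$ vertices.

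\begin{proof}[Proof of Proposition \ref{prop:sample}]
We work on $V$ in symmetric coordinates. Let $S=L-\frac s2I$. Then $\frac\eps8L\preceq S\preceq L$, so the spectrum of $S$ lies in $[a,2]$ with $a=\eps\mu/(8N)$.

\emph{Shifted inverses.} For $h>0$, the $N\times N$ matrix $\Pi^{1/2}(L+h)\Pi^{1/2}$ is a principal submatrix of a Laplacian $Q$, obtained by joining one extra vertex to each $i$ with weight $h\pi_i$. Its inverse is $E^\top Q^+E$, where $Ex=(x,-\one^\top x)$. For $h=0$ it is itself a Laplacian. After scaling and compression to $V$, the cited theorem gives a symmetric operator $Y^0$ with $\frac13(L+h)^{-1}\preceq Y^0\preceq(L+h)^{-1}$. Hence $\frac\eps{24}(S+h)^{-1}\preceq Y^0\preceq(S+h)^{-1}$. With $i_1=\lceil24\eps^{-1}\log(1/\zeta')\rceil$, the symmetric operator $Y_h=\sum_{i<i_1}(I-Y^0(S+h))^iY^0$ satisfies
\begin{equation}\label{eq:solver}
(1-\zeta')(S+h)^{-1}\preceq Y_h\preceq(S+h)^{-1}.
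\end{equation}
It is applied to a vector at cost $\tilde O(m\eps^{-1}\log(1/\zeta'))$.

(a) Take $s=h=0$ and $\zeta'=\eps/32$. Started from a Gaussian vector, $O(\eps^{-1}\log(N/(\eps p')))$ steps of the power method give a Rayleigh quotient $\lambda\ge(1-\eps/32)\|Y_0\|$ with probability at least $1-p'/2$ \cite{KW}. Then $(1-\eps/16)/\nu\le\lambda\le1/\nu$, and we set $\hat\nu=(1-\eps/16)/\lambda$.

(b) We use the factored ADI expansion \cite{LW}. Put $C_h=I-2h(S+h)^{-1}$. If $SU+US=W$, that is, $U=(\cL-s)^{-1}W$, then
\[
U=2h(S+h)^{-1}W(S+h)^{-1}+C_hUC_h .
\]
Iterating with shifts $h_1,\dots,h_{n_1}$ gives
\[
U=\sum_{j\le n_1}F_jWF_j^\top+DUD^\top,\qquad F_j=\sqrt{2h_j}\,(S+h_j)^{-1}\prod_{i<j}C_{h_i},\qquad D=\prod_{i\le n_1}C_{h_i}.
\]
Let the shifts run $n_2$ times through the powers of $2$ in $[a/2,1]$. Each eigenvalue of $S$ lies in $[h,2h]$ for one of these shifts, so $\|D\|\le3^{-n_2}$. Also $\|U\|\le\|W\|/(2a)$ and $\|F_j\|\le(2a)^{-1/2}$.

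Define $\tilde F_j$ by replacing each $(S+h)^{-1}$ in $F_j$ by $Y_h$. By \eqref{eq:solver}, the operator $I-2hY_h$ has norm at most $1$ and is within $2\zeta'$ of $C_h$. So $\|\tilde F_j\|\le(2a)^{-1/2}$ and $\|\tilde F_j-F_j\|\le2n_1\zeta'(2a)^{-1/2}$. For $X\succeq0$, Lemma \ref{lem:rev} gives $\|\cN(X)\|\le4\Tr X$. Altogether,
\[
\Big\|\sum_j\tilde F_j\cN(X)\tilde F_j^\top-K_s(X)\Big\|\le\frac2a\big(9^{-n_2}+4n_1^2\zeta'\big)\Tr X .
\]
This is at most $\zeta\Tr X$ for suitable $n_2$ and $\log(1/\zeta')$ of order $\log(1/(a\zeta))$. Hence
\[
\tilde K(X)=\sum_j\tilde F_j\cN(X)\tilde F_j^\top+\zeta\Tr(X)I
\]
satisfies the required inequalities. The number of factorizations is $\tilde O(1)$, and we divide the failure probability $p'$ among them.

Let $\tilde B_{jb}$ be independent copies of the matrix obtained from $B$ by replacing the array $c$ with $\tilde c$. Let $\gamma$ be an independent standard Gaussian vector in $V$. For $X=\frac1M\sum_by_by_b^\top$, the vector
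\[
\sum_{j\le n_1}\tilde F_j\,\frac1{\sqrt M}\sum_{b\le M}\tilde B_{jb}\,y_b+\sqrt{\zeta\Tr X}\,\gamma
\]
is centered Gaussian with covariance $\tilde K(X)$. It needs $n_1M$ samples of $\tilde c$ and at most $n_1^2$ applications of the operators $Y_h$. Since $n_1=\tilde O(1)$, the cost is as claimed.
\end{proof}

\section{Bounds on the prefactor}\label{app:prefactor}

\begin{proof}[Proof of Proposition \ref{prop:prefactor}]
We use the original coordinates. The symbols $\lesssim$ and $\gtrsim$ hide factors $(N/(\mu\sigma\eps\delta))^{O(1)}$. Let $\xi=\xi_*+\eps g/4$ and $X=(\xi-\Phi)^{-1}(I_V)$. We must show $\Tr X\lesssim1$. By Lemma \ref{lem:rev} we have $\xi-\xi_*\gtrsim1$, so case (iii) follows from Corollary \ref{cor:hom}.

In the other two cases we find a non-zero $X'\succeq0$ and a number $c_1\lesssim1$ with
\begin{equation}\label{eq:sub}
(\xi-\Phi)X'\preceq\frac{c_1}{\Tr X}X'.
\end{equation}
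Iterating this inequality gives $\xi_*\ge\xi-c_1/\Tr X$, and hence $\Tr X\le c_1/(\xi-\xi_*)\lesssim1$.

The operator $L^\top$ is self-adjoint in $\ell^2(\pi)$ with gap $\nu$. So for each unit vector $\theta\in\R^N$ there is $\varphi$ with $L^\top\varphi=\theta-(\pi^\top\theta)\one$ and $\|\varphi\|\le1/(\nu\sqrt\mu)$. Since $\xi\le1$, we have $\cN(X)\preceq\cL(X)$. Using $X\one=0$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:green}
\varphi^\top\cN(X)\varphi\le2\theta^\top X\varphi\lesssim\sqrt{\Tr X\cdot\theta^\top X\theta}.
\end{equation}

\emph{Case (i).} Write $X$ as a sum of matrices $xx^\top$ and apply the hypothesis to $a_{ji}=x_i(\varphi_i-\varphi_j)$. This gives
\[
\varphi^\top\cN(X)\varphi\ge\sigma\sum_iX_{ii}(L^\top\varphi)_i^2 .
\]
For $\theta=e_j$, all entries of $L^\top\varphi$ have modulus at least $\mu$. So \eqref{eq:green} yields $X_{jj}\gtrsim\Tr X$ for every $j$. For a unit vector $\theta\in V$ we have $\|L^\top\varphi\|\ge1$, and a second use of \eqref{eq:green} yields $\theta^\top X\theta\gtrsim\Tr X$. This is \eqref{eq:sub} with $X'=X$.

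\emph{Case (ii).} Put $\bar A=\E A$ and $W(X)=\sum_iX_{ii}\operatorname{Cov}(Ae_i)$. By independence, $\Phi(X)=\bar AX\bar A^\top+W(X)$ and $\cN(X)=LXL^\top+W(X)$. From $X\succeq\xi X\succeq W(X)$ we get $X_{ll}\ge\sigma X_{ii}$ whenever $l$ is a neighbor of $i$.

Let $i$ maximize $X_{ii}$, fix $j$, and take $\theta=e_j$. For $k\ne j$ we have $\sum_l\bar c_{lk}(\varphi_l-\varphi_k)=\pi_j\ge\mu$. So $k$ has a neighbor $k'$ with $\varphi_{k'}\ge\varphi_k+\mu$. If $j=i$ or $j=i'$, then $X_{jj}\ge\sigma X_{ii}$. Otherwise $i$ and $i''=(i')'$ are both neighbors of $i'$, and $\varphi_{i''}-\varphi_i\ge2\mu$. Then
\[
\varphi^\top\cN(X)\varphi\ge4\sigma\mu^2X_{i'i'}\ge4\sigma^2\mu^2X_{ii},
\]
and \eqref{eq:green} applies. In every case $X_{jj}\gtrsim\Tr X$.

Now write $X=X^\circ+X'$, where
\[
X^\circ=\sum_{t\ge0}\xi^{-t-1}\bar A^tI_V(\bar A^\top)^t,\qquad X'=\sum_{t\ge0}\xi^{-t-1}\bar A^tW(X)(\bar A^\top)^t\succeq W(X)\ne0 .
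\]
The matrix $\bar A$ is self-adjoint in $\ell^2(1/\pi)$, and by Jensen's inequality its spectral radius on $V$ is at most $\sqrt{\xi_*}$. Hence $\Tr X^\circ\le N/(\mu(\xi-\xi_*))\lesssim1$. Comparing the diagonals of $X^\circ$ and $X$, we obtain
\[
(\xi-\Phi)X'=W(X^\circ)\preceq\frac{c_1}{\Tr X}W(X)\preceq\frac{c_1}{\Tr X}X'
\]
with $c_1\lesssim1$, which is \eqref{eq:sub}.
\end{proof}

\end{document}
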